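# Game-Independent Seeds Can Replace the Trusted Coordinator in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn correlated equilibria of Markov games with many agents execute them with a common random seed. Their guarantees fail if an agent uses the seed to predict the others. Learning an equilibrium that withstands such deviations takes $2^{\Omega(N)}$ episodes, where $N$ is the number of agents. We show that private seeds remove this obstacle. For every fixed number of actions $A$, horizon $H$ and accuracy $\varepsilon$, we construct one distribution of private keys, of length polynomial in $N$, that can be dealt before the game is known. With these keys and a public coin, *every* Markov correlated equilibrium of *every* game is the exact outcome of an $\varepsilon$-Nash equilibrium. No messages are sent during play, and a deviating agent may use its whole key and unlimited computation. Such self-enforcing equilibria can therefore be learned with time and samples polynomial in $N$. We also show that keys of length $\Omega(N)$ are necessary for reproducing all correlated equilibria. The construction is a knockout tournament among sampled joint actions, in which the matches are decided by random low-degree polynomials.

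## 1 Introduction

A central goal of multi-agent reinforcement learning is to find behavior that no agent wants to abandon, at a cost that grows moderately with the number of agents. Nash equilibrium (NE) does not meet the second requirement. It is PPAD-hard to compute (Daskalakis et al., 2009). With $N$ agents, learning it takes exponentially many samples, even with two actions per agent and constant accuracy (Babichenko and Rubinstein, 2017).

Mao and Başar (2021), Song et al. (2022) and Jin et al. (2021) avoided this cost by allowing correlation. Their algorithms learn coarse correlated equilibria, and the latter two also learn correlated equilibria (CE), with polynomially many episodes. A correlated policy is ordinarily executed by a trusted coordinator, who draws a joint action and shows each agent only its own part (Aumann, 1974). Decentralized agents have no coordinator, so Mao and Başar assign this role to a common random seed.

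A seed has the advantage that its producer needs to know nothing about the game. But it does only half of the coordinator's job: it correlates the agents and hides nothing from them. An agent who can use the seed to compute its own strategy can also use it to predict everyone else's. This leads to our question: *Is there a game-independent source of randomness that does the whole job, at a cost polynomial in the number of agents?*

The difficulty is that the right information for an agent to have depends on the equilibrium, which is selected after the randomness has been distributed. The source could supply an independent recommendation for every possible equilibrium, but the keys would be at least exponentially long. If the keys are short, the recommendations for different equilibria must be strongly dependent. An agent can compute its recommendation for all of them and try to infer from these what the others will do in the one being played.

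We answer the question affirmatively for every fixed $A$, $H$ and $\varepsilon$, with no cryptographic assumption.

**Contributions.** 1) We construct private keys of length polynomial in $N$ that turn every Markov CE of every game into an $\varepsilon$-NE with the same distribution of play (Theorem 1). The keys do not depend on the states, rewards, transitions or policy. 2) We deduce that an $\varepsilon$-NE of the game extended by these keys can be learned in time polynomial in $N$, with polylogarithmically many episodes in $N$ (Corollary 1). With a common seed alone, $2^{\Omega(N)}$ episodes are required (Corollary 2). 3) We prove that any source that reproduces all CE must give each agent $\Omega(N)$ private bits (Theorem 2). 4) The main tool is a non-interactive simulation of an arbitrary coordinator, which also withstands coalitions of any fixed size (Theorem 3).

These equilibria are Nash equilibria of the game with payoff-irrelevant signals added, so they do not contradict the lower bounds for the original game. The degree of our polynomial is exponential in $H^2A\sqrt{\log A}/\varepsilon$. The result is about the dependence on $N$, and the construction is not practical.

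**Outline.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 gives the construction. Section 5 proves the results for Markov games and the lower bounds. Section 6 analyzes a single tournament, which is the core of the argument. Section 7 concludes.

## 2 Related Work

After V-learning, Daskalakis et al. (2023) showed how to learn *Markov* coarse correlated equilibria with polynomially many samples, and Cui et al. (2023) obtained Markov CE. These guarantees concern deviations that do not exploit the shared randomness. We use the latter algorithm as a black box.

A second line of work limits the *amount* of correlation by asking for mixtures of few product policies. It has produced hardness results for Markov games (Foster et al., 2023), extensive-form games (Anagnostides et al., 2024) and three-player normal-form games (arXiv:2612.12219). In those works the selected component is still hidden from the deviator. Brice et al. (2026) study teams whose members share independent sources of randomness in subsets.

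It is classical that *communication* can replace a coordinator (Forges, 1990; Bárány, 1992; Dodis et al., 2000). These protocols exchange messages to produce each draw. Without communication, Gossner (2000) characterizes when one information structure can stand in for another, and Heller (2012) uses a game-independent device for stopping games. In cryptography, the corresponding task is secure non-interactive simulation, studied mainly for two parties with samples from a fixed source (Agarwal et al., 2022; Khorasgani et al., 2022). Universal samplers give short setups for general distributions, but they rely on obfuscation and on computationally bounded adversaries (Hofheinz et al., 2016; Abram et al., 2022). We know of no earlier unconditional, non-interactive source that serves all games with keys of subexponential length in $N$.

Our proof borrows three ideas. Replacing an equilibrium by a small sample from it follows Babichenko et al. (2013). A first-round match in our tournament is essentially the zero-message group key of Fiat and Naor (1993). The degree bound is modeled on the fact that programs over a fixed 2-group compute polynomials of bounded degree (Barrington et al., 1990).

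## 3 Preliminaries

An episodic Markov game has $N$ agents, horizon $H$, a set of $S$ states and an initial state $s_1$. Each agent has the action set $[A]$, where $A\ge2$. At step $h$, a joint action $a\in[A]^N$ in state $s$ gives agent $i$ the reward $r_h^i(s,a)\in[0,1]$, and the next state is drawn from $P_h(\cdot\mid s,a)$. For a set $I$ of agents, we write $a=(a^I,a^{-I})$.

A Markov joint policy $\pi$ specifies a distribution $\pi_h(\cdot\mid s)$ on $[A]^N$ for each $(h,s)$. Its value for agent $i$ is $V_h^{i,\pi}(s)$. If a coordinator executes $\pi$, the best value that agent $i$ can obtain by modifying its recommendations is given by $W_{H+1}^i=0$ and

$$
Q_h^i=r_h^i+P_hW_{h+1}^i,\qquad
W_h^i(s)=\max_{\phi:[A]\to[A]}\ \mathbb E_{a\sim\pi_h(\cdot\mid s)}\,Q_h^i\big(s,\phi(a^i),a^{-i}\big). \tag{1}
$$

Note that $0\le Q_h^i\le H$.

**Definition 1** (Markov CE). Let $\operatorname{gap}(\pi)=\max_i\,[W_1^i(s_1)-V_1^{i,\pi}(s_1)]$. We call $\pi$ a Markov CE if $\operatorname{gap}(\pi)=0$.

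**Definition 2** (Seeded game). A *source* is a distribution of private keys $(z^1,\dots,z^N)$. In the seeded game, keys are drawn before the episode, and agent $i$ receives $z^i$. At the start of step $h$, all agents see a fresh public signal $\omega_h$, independent of the keys and the past. Rewards and transitions are unchanged. An agent's policy may depend arbitrarily on its key, the public signals so far, its observed history and independent private randomness.

Our results hold whether or not the agents observe each other's past actions.

**Definition 3** ($\varepsilon$-NE). A policy profile in the seeded game is an $\varepsilon$-NE if no agent can raise its expected total reward by more than $\varepsilon$ by changing its policy.

The Hawk-Dove game used by Mao and Başar (2021) shows what a common seed misses.

| | $b_1$ | $b_2$ |
|---|---|---|
| $a_1$ | 4, 4 | 1, 5 |
| $a_2$ | 5, 1 | 0, 0 |

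The uniform distribution on $(a_1,b_1)$, $(a_1,b_2)$ and $(a_2,b_1)$ is a CE. If a common seed selects the pair, the row agent switches to $a_2$ whenever $(a_1,b_1)$ is selected, and gains $1/3$ on average. The equilibrium depends on that agent being unable to distinguish the first two pairs.

## 4 The Tournament Seeding Algorithm

At each step the agents publicly sample $2^D$ joint actions. A knockout tournament selects one of them, and each agent's key tells it its own coordinate of the winner. The parameters are the depth $D$ and a coalition size $g$. For Nash equilibria we take $g=1$.

Fix a complete binary tree of depth $D$ with root $o$. Leaves have height $0$, and an internal node $v$ has children $v0$ and $v1$. A *board* $\xi=(\theta,\beta)$ consists of a joint action $\theta_\ell\in[A]^N$ at each leaf $\ell$ and a bit $\beta_v$ at each internal node $v$. We call the entries $\theta_\ell^i$ and $\beta_v$ its *cells*.

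A *monomial* is a product of indicators $\mathbf 1\{\text{cell}=\text{value}\}$ over distinct cells, where the smallest value of each cell is never used. The monomials form a basis for the functions from boards to $\mathbb F_2$. Every such function therefore has a unique list of coefficients and a degree. A function of one cell has degree at most $1$, and the degree of a product is at most the sum of the degrees.

For a node $v$ of height $k\ge1$, define the vector space

$$
\mathcal F_v=\{\text{functions of degree at most }2g\,3^{k-1}\text{ that depend only on cells strictly below }v\}.
$$

Given $x=(x_v)\in\prod_v\mathcal F_v$ and a board $\xi$, the winner at a leaf is the leaf itself. The winner at an internal node is

$$
w_v(x,\xi)=w_{vb}(x,\xi),\qquad\text{where } b=\beta_v+x_v(\xi)\in\mathbb F_2. \tag{2}
$$

We call $b$ the *coin* at $v$.

---

**Algorithm 1: Dealing the keys.** Independently for each $h\in[H]$:

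1. Draw $x=x^{(h)}$ uniformly from $\prod_v\mathcal F_v$.
2. Let $z_h^i$ be the function $\xi\mapsto\theta^i_{w_o(x,\xi)}$. Store it as the coefficient lists of the $A$ functions $\mathbf 1\{z_h^i(\xi)=a\}$, $a\in[A]$.

Give agent $i$ the key $z^i=(z_1^i,\dots,z_H^i)$.

---

**Algorithm 2: Executing a Markov joint policy $\pi$ (agent $i$).** The agents use the same sampler for each $\pi_h(\cdot\mid s)$. At step $h$:

1. Observe $s_h$ and $\omega_h$. The signal consists of an independent uniform number for each leaf and an independent fair bit $\beta_v$ for each internal node.
2. Apply the sampler to the uniform numbers to obtain $\theta_\ell\sim\pi_h(\cdot\mid s_h)$ at each leaf.
3. Play $z_h^i(\theta,\beta)$.

---

Algorithm 1 has no access to the game, and the dealer takes no part in play.

To see why the keys reveal little, consider a match whose two contestants prescribe the same action to agent $i$. Reversing its result does not affect that agent's recommendation. The indicator of this event, as a function of the board, belongs to $\mathcal F_v$. Adding it to $x_v$ reverses the match on *all* such boards at once and leaves the agent's entire key unchanged. Evaluating the key on other boards therefore cannot reveal who won these matches.

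## 5 Theoretical Analyses

We first bound the length of the keys and identify the distribution of play. We then bound the gain from deviating, derive the learning guarantee, and give lower bounds.

For a set $I$ of at most $g$ agents and $a\in[A]^I$, define the following functions of the board:

$$
c_{v,a}^x=\mathbf 1\{\theta^I_{w_v(x,\xi)}=a\},\qquad
e_v^x=\sum_{a\in[A]^I}c_{v0,a}^x\,c_{v1,a}^x. \tag{3}
$$

Thus $e_v^x(\xi)=1$ exactly when the two contestants at $v$ agree on $I$. In that case we say that $v$ is *tied*.

**Lemma 1.** If $v$ has height $k$, then $\deg c_{v,a}^x\le g3^k$. If $v$ is internal, then $e_v^x\in\mathcal F_v$. Each key has at most

$$
L=HA\,(2^DNA)^{g3^D}
$$

bits. The keys can be generated and evaluated in time polynomial in $L$.

*Proof.* At a leaf, $c_{\ell,a}^x$ is a product of $|I|\le g$ functions of single cells. At an internal node,

$$
c_{v,a}^x=c_{v0,a}^x+(\beta_v+x_v)\big(c_{v0,a}^x+c_{v1,a}^x\big). \tag{4}
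$$

By induction, its degree is at most $2g3^{k-1}+g3^{k-1}=g3^k$, and it depends only on cells at or below $v$. By (3), $e_v^x$ has degree at most $2g3^{k-1}$ and depends only on cells strictly below $v$.

There are fewer than $2^DNA$ monomials of degree one. Hence there are at most $(2^DNA)^d$ monomials of degree at most $d$. Taking $I=\{i\}$ and $v=o$ gives the length bound. The dealer draws the coefficients of each $x_v$ as fair bits and computes the keys by (4). All polynomials in this computation have degree at most $g3^D$. ∎

We call a random board a *$\mu$-board* if the $\theta_\ell$ have law $\mu$, the $\beta_v$ are fair bits, and all are independent.

**Lemma 2.** Fix any $x\in\prod_v\mathcal F_v$. On a $\mu$-board, the coins $\beta_v+x_v(\xi)$ are independent fair bits, independent of $\theta$. In particular, $\theta_{w_o(x,\xi)}$ has law $\mu$.

*Proof.* Fix $\theta$. Since $x_v$ depends only on cells strictly below $v$, we can recover $\beta$ from the coins by working upward. The map from $\beta$ to the coins is therefore a bijection, so the coins are uniform for every $\theta$. The winning leaf is a function of the coins and hence is independent of $\theta$. ∎

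For the rest of this section, take $g=1$ and put $\kappa=2A\sqrt{\ln A}/D$. The next lemma relies on the one-step guarantee of Theorem 3, which is proved in Section 6.

**Lemma 3.** Suppose all agents other than $i$ follow Algorithm 2. Under any policy of agent $i$, its expected total reward is at most $W_1^i(s_1)+H^2\kappa$.

*Proof.* Apply Theorem 3 with $I=\{i\}$ independently at each step. This gives independent pairs $(x^{(h)},y^{(h)})$ such that $z_h^i$ is a function of $y^{(h)}$.

Let $\mathcal G_h$ be generated by all of $y^{(1)},\dots,y^{(H)}$, the private randomness of agent $i$, the complete play before step $h$, and $s_h$. The other agents do not use their step-$h$ keys before step $h$. Agent $i$ may do so, but its key is determined by the $y$'s. Thus, given $\mathcal G_h$, the variable $x^{(h)}$ has its conditional law given $y^{(h)}$, and $\omega_h$ is independent of it.

Given $\mathcal G_h$, the action of agent $i$ is a function of $\omega_h$. Theorem 3, with $\mu=\pi_h(\cdot\mid s_h)$ and $u=Q_h^i(s_h,\cdot)/H$, together with (1), gives

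$$
\mathbb E\big[r_h^i(s_h,a_h)+W_{h+1}^i(s_{h+1})\mid\mathcal G_h\big]\le W_h^i(s_h)+H\kappa. \tag{5}
$$

Take expectations and sum over $h$. The terms involving $W^i$ telescope. ∎

**Theorem 1** (A universal source). Let $\varepsilon\in(0,1]$ and

$$
D=\big\lceil 2H^2A\sqrt{\ln A}/\varepsilon\big\rceil.
$$

The source of Algorithm 1 depends only on $(N,A,H,\varepsilon)$, and its keys have at most $HA(2^DNA)^{3^D}$ bits. For every Markov game with these $N,A,H$ and every Markov joint policy $\pi$, the profile in which all agents follow Algorithm 2 has two properties:

1. Its distribution of state-action trajectories is exactly that of $\pi$.
2. It is a $(\operatorname{gap}(\pi)+\varepsilon)$-NE of the seeded game.

*Proof.* The length bound is Lemma 1. Condition on $x^{(1)},\dots,x^{(H)}$ and the play up to $s_h$. The board at step $h$ is a fresh $\pi_h(\cdot\mid s_h)$-board. By Lemma 2, the joint action has law $\pi_h(\cdot\mid s_h)$. This proves the first property, so agent $i$ receives $V_1^{i,\pi}(s_1)$.

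By Lemma 3, a deviation gains at most

$$
W_1^i(s_1)-V_1^{i,\pi}(s_1)+H^2\kappa\le\operatorname{gap}(\pi)+\varepsilon.\qquad∎
$$

**Remark 1.** Inequality (5) holds for every value of the agent's key and after every history. If $W_h^i=V_h^{i,\pi}$ at all steps and states, then no continuation deviation gains more than $\varepsilon$, evaluated before the current public signal is drawn. The theorem also places no restriction on equilibrium selection: the same keys implement a welfare-maximizing Markov CE, for example.

For learning, we use the following result of Cui et al. (2023) for tabular games. Their algorithm runs in polynomial time and uses $\widetilde O(H^6S^2A^2/\varepsilon^2)$ episodes. With probability at least $1-p$, it returns a Markov joint policy with gap at most $\varepsilon$. Each $\pi_h(\cdot\mid s)$ is a mixture of polynomially many product distributions. Here $\widetilde O$ hides logarithmic factors, including those in $N$ and $1/p$.

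**Corollary 1** (Learning a self-enforcing equilibrium). Fix $A$, $H$ and $\varepsilon$. There is a game-independent source with keys of length $\operatorname{poly}(N)$ for which an $\varepsilon$-NE of the seeded game can be learned, with probability at least $1-p$, in

$$
\widetilde O(H^6S^2A^2/\varepsilon^2)
$$

episodes and $\operatorname{poly}(N,S,\log(1/p))$ time. The learned policy is announced once. Play then uses no messages and $O(N)$ public random bits per step.

*Proof.* Learn $\pi$ with gap at most $\varepsilon/3$. Sample from $\pi_h(\cdot\mid s)$ by inverting its distribution function in lexicographic order, using a uniform number with

$$
t=\big\lceil N\log_2A+\log_2(6H^2/\varepsilon)\big\rceil
$$

bits. This takes polynomial time, because the probability of any prefix is easy to compute for a mixture of products.

The sampler defines a policy $\pi'$ whose total variation distance from $\pi$ is at most $A^N2^{-t}\le\varepsilon/(6H^2)$ at every $(h,s)$. By a coupling, replacing $\pi$ by $\pi'$ changes each value by at most $\varepsilon/6$, with or without a modification of the recommendations. Hence $\operatorname{gap}(\pi')\le2\varepsilon/3$. Apply Theorem 1 to $\pi'$ with accuracy $\varepsilon/3$. ∎

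The private keys are essential. Babichenko and Rubinstein (2017) prove the following for an absolute constant $\delta>0$. In $N$-agent binary-action games, where each agent knows only its own payoffs, finding a product profile in which all but a $\delta$-fraction of the agents are $\delta$-best responding requires $2^{\Omega(N)}$ bits of randomized communication.

**Corollary 2** (of Babichenko and Rubinstein, 2017). There is a constant $\varepsilon_0>0$ such that, with public signals but no keys, learning an $\varepsilon_0$-NE of the seeded game with probability $0.9$ requires $2^{\Omega(N)}$ episodes. This holds for $H=S=1$ and $A=2$, even for centralized learners.

*Proof.* Round the payoffs to within $\delta/4$, so that an episode can be simulated with $O(N)$ bits of communication. Run the learner on the rounded game with $\varepsilon_0=\delta^2/20$.

Conditional on the public signal, its output is a product profile. Each agent's best-response gain against this profile has expectation at most $\varepsilon_0$. The expected fraction of agents whose gain exceeds $\delta/2$ is thus at most $\delta/10$. For a random signal, that fraction is at most $\delta$ with probability at least $0.9$. Undoing the rounding adds at most $\delta/2$ to each gain. We obtain a protocol for the problem above that succeeds with probability at least $0.8$. ∎

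Finally, a universal source needs keys that grow at least linearly with $N$, however much public randomness is available.

**Theorem 2.** Let $H=1$ and $A=2$. Suppose a source has the property that, in every game, every CE is within total variation distance $1/16$ of the outcome of a $(1/16)$-NE of the seeded game. If some agent's key takes at most $2^L$ values, then $L\ge(N-1)/23-1$.

*Proof.* Call that agent $1$, and let the actions be $\pm1$. Give agent $1$ a constant payoff, and give each agent $i\ge2$ the payoff $(1+a^1a^i)/2$.

For $\sigma\in\{\pm1\}^{\{2,\dots,N\}}$, define $\mu_\sigma$ as follows. The action $a^1$ is uniform. If $\sigma_i=1$, then $a^i=a^1$. Otherwise $a^i$ is uniform and independent of all other actions. Every $\mu_\sigma$ is a CE. In the corresponding seeded equilibrium, set

$$
f_\sigma=\mathbb E[a^1\mid\omega,z^1],\qquad
\gamma_{\sigma,i}=\mathbb E[f_\sigma\mid\omega,z^i].
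$$

The best-response payoff of agent $i$ is $(1+\mathbb E|\gamma_{\sigma,i}|)/2$.

If $\sigma_i=1$, its equilibrium payoff is at least $15/16$. Hence $\mathbb E\gamma_{\sigma,i}^2\ge(7/8)^2\ge3/4$. If $\sigma_i=-1$, its best-response payoff is at most $1/2+1/8$. Hence $\mathbb E\gamma_{\sigma,i}^2\le\mathbb E|\gamma_{\sigma,i}|\le1/4$. For uniform $\sigma$, it follows that

$$
\mathbb E_\sigma\sum_{i=2}^N\sigma_i\,\mathbb E\gamma_{\sigma,i}^2\ge\frac{N-1}{4}. \tag{6}
$$

On $L^2(z^1)$, which has dimension at most $2^L$, define self-adjoint operators $M_i$ by

$$
\langle f,M_if\rangle=\mathbb E\big[(\mathbb E[f(z^1)\mid z^i])^2\big].
$$

They satisfy $0\preceq M_i\preceq \mathrm{Id}$ and do not depend on $\sigma$. For each $\omega$, the function $f_\sigma(\omega,\cdot)$ has norm at most $1$. The left side of (6) is therefore at most $\mathbb E_\sigma\|\sum_i\sigma_iM_i\|$.

For symmetric $d\times d$ matrices, the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) states that

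$$
\mathbb E_\sigma\Big\|\sum_i\sigma_iM_i\Big\|\le\sqrt{2\,\Big\|\sum_iM_i^2\Big\|\ln(2d)}.
$$

Thus $(N-1)/4\le\sqrt{2(N-1)(L+1)\ln2}$, and the claim follows from $32\ln2<23$. ∎

This use of the inequality follows a standard proof of the lower bound of Kerenidis and de Wolf (2004) for two-query locally decodable codes.

## 6 Knockout Tournaments with Hidden Coins

It remains to prove the one-step guarantee used in (5). We consider one draw of $x$ and drop the index $h$. We allow a coalition to pool its keys, since the proof is the same. The conclusion is that it does little better than it would by pooling the recommendations of a coordinator.

**Theorem 3.** Let $I$ be a nonempty set of at most $g$ agents, and put $B=A^{|I|}$. There is a random variable $y$, jointly distributed with $x$, that determines the keys $(z^i)_{i\in I}$ and has the following property.

Let $\mu$ be any distribution on $[A]^N$, and let $u:[A]^N\to[0,1]$. Let $\omega$ be independent of $(x,y)$, and suppose that it determines a $\mu$-board $\xi$. Then, for every rule $b=b(y,\omega)\in[A]^I$ and every value of $y$,

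$$
\mathbb E\big[u\big(b,\theta^{-I}_{w_o(x,\xi)}\big)\mid y\big]
\le\max_{\phi:[A]^I\to[A]^I}\mathbb E_{a\sim\mu}\,u\big(\phi(a^I),a^{-I}\big)+\frac{2B\sqrt{\ln B}}{D}. \tag{7}
$$

*Proof.* Draw independent fair bits $m_v$, independently of $x$, and set

$$
y_v=x_v+m_v\,e_v^x. \tag{8}
$$

By Lemma 1, $y_v\in\mathcal F_v$. Lemma 4 below shows that $y$ determines the coalition's keys, that $m$ is independent of $y$, and that $x_v=y_v+m_ve_v^y$. Fix a value of $y$ for the rest of the proof.

*The posterior of the winner.* Let $\zeta_v=\beta_v+y_v(\xi)$. The true coin at $v$ is

$$
\beta_v+x_v(\xi)=\zeta_v+m_v\,e_v^y(\xi).
$$

Given $\omega$, the coins at untied nodes are therefore known, and the coins at tied nodes are independent fair bits.

Let $\alpha_v=\theta^I_{w_v(y,\xi)}$, and let $q_v$ be the conditional law of $w_v(x,\xi)$ given $\omega$. At a leaf, $\alpha_\ell=\theta_\ell^I$ and $q_\ell$ is the point mass at $\ell$. At an internal node,

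$$
\alpha_v=\alpha_{v\zeta_v},\qquad
q_v=\begin{cases}
\tfrac12(q_{v0}+q_{v1})&\text{if }\alpha_{v0}=\alpha_{v1},\\
q_{v\zeta_v}&\text{otherwise.}
\end{cases} \tag{9}
$$

By induction, $(\alpha_v,q_v)$ depends only on $(\theta^I,\zeta)$, and $q_v$ is supported on leaves with $\theta_\ell^I=\alpha_v$. Whatever rule is used, the left side of (7) is at most

$$
\mathbb E\max_{b\in[A]^I}\sum_\ell q_o(\ell)\,u(b,\theta_\ell^{-I}). \tag{10}
$$

*Comparison with the coordinator.* By Lemma 2 applied to $y$, the bits $\zeta$ are independent, fair, and independent of $\theta$. Conditional on $(\theta^I,\zeta)$, the variables $\theta_\ell^{-I}$ are thus independent, with laws $\mu(\cdot\mid a^I=\theta_\ell^I)$. Define

$$
U(\alpha,b)=\mathbb E_{a\sim\mu}\big[u(b,a^{-I})\mid a^I=\alpha\big].
$$

For each $b$, the sum in (10) has conditional mean $U(\alpha_o,b)$. By Hoeffding's lemma, it is sub-Gaussian about this mean with variance proxy $\|q_o\|_2^2/4$. The expected maximum of $B$ centered sub-Gaussian variables with variance proxy $\tau^2$ is at most $\tau\sqrt{2\ln B}$. Hence (10) is at most

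$$
\mathbb E\max_bU(\alpha_o,b)+\sqrt{\tfrac12\ln B}\ \mathbb E\|q_o\|_2. \tag{11}
$$

By Lemma 2, $\alpha_o$ has the law of $a^I$ under $\mu$. The first term of (11) therefore equals the maximum in (7). By Lemma 5 below, the second term is at most

$$
\sqrt{\tfrac12\ln B}\cdot\frac{4B}{\mathrm eD}\le\frac{2B\sqrt{\ln B}}{D}.\qquad∎
$$

We finish with the two lemmas. The first shows that the coalition's keys contain no information about tied matches.

**Lemma 4.** With $y$ as in (8), we have $c_{v,a}^y=c_{v,a}^x$ and $e_v^y=e_v^x$ as functions on all boards. Consequently, $y$ determines $(z^i)_{i\in I}$, we have $x_v=y_v+m_ve_v^y$, and $y$ is independent of $m$.

*Proof.* Fix a board. We show by induction that the winners at $v$ under $x$ and under $y$ agree on $I$. This is immediate at the leaves.

Suppose it holds at both children of $v$. Then $v$ is tied under $x$ if and only if it is tied under $y$. If it is tied, the $I$-coordinates of its winner do not depend on the coin. If it is not tied, then $y_v(\xi)=x_v(\xi)$, so the same child wins in both tournaments. This completes the induction and proves the identities.

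At the root, the identities show that $x$ and $y$ define the same function $z^i$ for each $i\in I$. A function has a unique coefficient list, so they define the same keys.

Since $e_v^y=e_v^x$, we have $x_v=y_v+m_ve_v^y$. For each fixed $m$, the map $x\mapsto y$ is therefore an involution of $\prod_v\mathcal F_v$. As $x$ is uniform, $y$ is uniform for every $m$, and hence independent of $m$. ∎

The second lemma shows that enough matches are tied to spread the posterior over many leaves.

**Lemma 5.** Suppose the leaf labels $\alpha_\ell$ are independent with a common law $\rho$ on a set of size $B$. Suppose the $\zeta_v$ are independent fair bits, independent of the labels. Then recursion (9) gives

$$
\mathbb E\|q_o\|_2\le\sum_a\rho(a)\Big(1-\frac{\rho(a)}2\Big)^{D/2}\le\frac{4B}{\mathrm eD}.
$$

*Proof.* Each $\alpha_v$ has law $\rho$. The pairs $(\alpha_{v0},q_{v0})$ and $(\alpha_{v1},q_{v1})$ are independent of each other and of $\zeta_v$. Fix a label $a$. For $v$ of height $k$, put

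$$
J_k=\mathbb E\big[\mathbf 1\{\alpha_v=a\}\,\|q_v\|_2^2\big],\qquad J_0=\rho(a).
$$

If both children have label $a$, their posteriors have disjoint supports, so $\|q_v\|_2^2=(\|q_{v0}\|_2^2+\|q_{v1}\|_2^2)/4$. This case contributes $\rho(a)J_{k-1}/2$.

If exactly one child has label $a$, it wins with probability $1/2$ and its posterior is unchanged. There are two choices of that child, so this case contributes $(1-\rho(a))J_{k-1}$.

It follows that $J_D=\rho(a)(1-\rho(a)/2)^D$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\big[\mathbf 1\{\alpha_o=a\}\|q_o\|_2\big]\le\sqrt{\rho(a)J_D}
=\rho(a)\Big(1-\frac{\rho(a)}2\Big)^{D/2}
\le\rho(a)\,\mathrm e^{-\rho(a)D/4}\le\frac4{\mathrm eD}.
$$

Summing over $a$ proves the lemma. ∎

## 7 Concluding Remarks

For fixed $A$, $H$ and $\varepsilon$, a game-independent source with polynomially long keys can replace the coordinator of any Markov CE, up to an incentive error of $\varepsilon$. Agents can therefore learn an equilibrium that withstands full use of their own randomness, at a cost polynomial in $N$. With a common seed alone, that cost is exponential.

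We have not obtained keys of length polynomial in all of $N$, $A$, $H$ and $1/\varepsilon$, and Theorem 2 does not rule them out. The construction also uses fresh keys for each episode, and it requires the learned policy to be announced once. Whether agents who never learn each other's policies can obtain the same guarantee remains open.
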